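# Contextual Bandits with Attention Rewards: The Cost of a Data-Dependent Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin et al. (2023) studied contextual linear bandits whose reward depends on $s$ of the last $h$ chosen contexts. When the $s$ lags are fixed, they obtained regret $\tilde O(\sqrt{sdT})$ after a burn-in polynomial in $h$. They motivated the model by attention and left open the case of lags that vary with the data.

We determine the cost of learning when one attention head chooses the lags. With $K$ arms and i.i.d. contexts in high dimension, small constant average regret takes $\exp(\Theta(s^{1/K}h^{1-1/K}))$ rounds for top-$s$ attention and $\exp(\Theta(h^{1-1/K}))$ rounds for softmax attention. We find the exact leading constant in the exponent as the target regret tends to zero. The lower bound holds under all the context assumptions of Qin et al. In fixed dimension $d$, the number of rounds is $h^{d/(2K)+O(1)}$. The matching upper bounds rest on a new inequality that transfers the prediction error of attention models from an exploration policy to every other policy.

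## 1 Introduction

In a contextual bandit, an agent repeatedly sees one feature vector per arm, picks an arm, and receives a reward. In many applications that reward also reflects earlier choices. Qin et al. [15] model this by passing the last $h$ chosen contexts through an unknown $s$-sparse filter. Under their assumptions, the leading term of the regret has no polynomial dependence on $h$.

Their filter is the same in every round. The attention mechanism [18] that motivates it behaves differently: it scores past contexts and concentrates on those with high scores. Their concluding section proposes data-dependent sparsity patterns as a direction for further work. This leads to the following question.

> **Q:** How long does learning take when an attention head decides which past contexts affect the reward?

The two familiar answers are a polynomial in $h$, as for a fixed filter, and $K^{\Theta(h)}$, as for general problems with memory $h$. In high dimension neither is correct. For two arms and top-$s$ attention, the answer is $e^{\Theta(\sqrt{sh})}$.

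### 1.1 Related Work

**Rewards with memory.** The closest work is [15]. In bandits with aggregated anonymous feedback, delay has an additive cost [14]. Memory also enters additively in the near-optimal bounds of Liu and Jia [11] for linear bandits with memory. We know of no earlier regret bounds for a pattern selected by attention.

**Exponential bounds.** Importance weighting of uniformly random actions handles any reward of memory $h$ at a cost of $K^h$ [9]. Exponential dependence on the memory is necessary in general [6]. Such lower bounds hide a rewarding sequence of actions, and related bounds for nonlinear bandits hide a rewarding direction [4]. We use the same standard indistinguishability argument. Our rates differ because the agent chooses among only $K$ random contexts, which limits the optimal policy as well as the learner.

**Learning attention.** Norm-bounded attention has sample complexity logarithmic in the window length when training and test distributions agree [5]. A bandit agent changes the distribution of the window. As in [17], we measure this change only through errors within the model class. For $s=1$, our hard reward records whether the window meets a hidden halfspace, which is the labeling rule of multiple-instance learning [2].

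**Geometry of halfspaces.** The low-dimensional results use neighborly polytopes [7] and Clarkson's sampling argument [3]. The latter gives a weak form of shallow cuttings [12].

### 1.2 Contributions

1. We find the learning time in high dimension, with the exact leading constant in its logarithm (Theorem 2). The guarantee of [15] therefore cannot extend to data-dependent patterns, even when $s=1$ and the reward parameter is known.

2. We show that the learning time is $h^{d/(2K)+O(1)}$ in fixed dimension. For growing $d\le h^{1-1/K}$, we determine its logarithm up to a factor $O(\log h)$ (Theorem 3).

3. We prove a transfer inequality for top-$s$ and softmax attention (Theorem 1). It allows arbitrary context distributions, query matrices, positional biases and temperatures.

## 2 Problem Setting

**Notation.** Logarithms are natural, and $h,K\ge2$. The number of arms $K$ is fixed, and constants $c,C>0$ may depend on it. For measures, $\mu\le C\nu$ means that $\mu(E)\le C\nu(E)$ for every measurable $E$. For $J\ge s$, put
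$$I(J)=J-s-s\log(J/s).$$

### 2.1 Contextual Bandits with Attention Rewards

In round $t$ the agent sees contexts $x_{t,1},\dots,x_{t,K}$, drawn independently from a distribution $\nu$ on $[-1,1]^d$. It chooses one of them, denoted $\xi_t$, and receives
$$r_t=\sum_{i=0}^{h-1}w_{t,i}\langle \xi_{t-i},\theta\rangle+\omega_t .$$
The noises $\omega_t$ are independent $N(0,1)$. The initial contexts $\xi_{2-h},\dots,\xi_0$ are independent draws from $\nu$ and are shown to the agent.

The weights depend on the scores
$$z_{t,i}=b_i+\langle u+A\xi_t,\ \xi_{t-i}\rangle,\qquad 0\le i<h,$$
through one of two mechanisms.

- **Top-$s$ attention.** Rank the lags by decreasing score, breaking ties in favor of the smaller lag. If lag $i$ has rank $j\le s$ and a positive score, then $w_{t,i}=\alpha_j$. Otherwise $w_{t,i}=0$. Here $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$.
- **Softmax attention.** Set $w_{t,i}=e^{z_{t,i}}/(1+\sum_je^{z_{t,j}})$.

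*Every result below covers both mechanisms. For softmax, read $s=1$ in all formulas.*

The parameters $\theta,u,A,b,\alpha$ are unknown. We assume that $\|\theta\|_2\le1$ and that $|\langle x,\theta\rangle|\le1$ on the support of $\nu$. The scores are unrestricted. The mean reward is then a function $f(X_t)\in[-1,1]$ of the *window* $X_t=(\xi_t,\dots,\xi_{t-h+1})$. Let $\mathcal F$ be the class of these functions for the given mechanism.

The regret is
$$R_T=\sup_\pi\mathbb E_\pi\sum_{t=1}^Tf(X_t)-\mathbb E\sum_{t=1}^Tf(X_t),$$
where $\pi$ ranges over policies that know $f$ but cannot see future contexts. Define
$$R_T^*=\sup_\nu\ \inf_{\text{agent}}\ \sup_{f\in\mathcal F}R_T,\qquad T^*(\epsilon)=\min\{T_0\ge1:\ R^*_T\le\epsilon T\text{ for all }T\ge T_0\}.$$

**Remark 1.** Top-$s$ attention with $u=0$ and $A=0$ gives exactly the nonnegative $s$-sparse filters of [15]. The vector $b$ selects the support and $\alpha$ lists the weights. Unlike [15], we start from a random window and give $\nu$ to the agent. Knowledge of $\nu$ strengthens our lower bounds, and our upper bounds use it. △

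### 2.2 Discussion of Challenges

This subsection is informal.

**Contexts that must be avoided.** Suppose a hidden set of contexts, the *blockers*, has probability $p$. Blockers attract the attention and lower the reward. Once $s$ of them are in the window, the mean reward is constant and reveals nothing.

An informed agent takes a blocker only when all $K$ arms offer one. Its window holds about $hp^K$ blockers, so it gains when $hp^K\lesssim s$. An uninformed agent collects about $hp$ blockers and sees an informative reward with probability about $e^{-hp}$. Taking $p\approx(s/h)^{1/K}$ gives the exponent $s^{1/K}h^{1-1/K}$.

**Two models have different blockers.** For the upper bound, an estimate $\hat f$ must be compared with $f$ on windows that exploration almost never produces. The direct approach avoids the high-scoring contexts of both models at once, which can double the exponent. We show that avoiding those of one model at a time is enough.

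### 2.3 Technical Result

A distribution $\mu$ is *playable* if it is the law of the context that some randomized rule picks from $K$ independent draws of $\nu$. Every playable $\mu$ satisfies $\mu\le K\nu$.

A *design* with floor $\gamma\in(0,1]$ is a random playable $\mu$ that always satisfies $\mu\ge\gamma\nu$. It defines a law $Q$ on windows: draw $\mu$, draw $x_1,\dots,x_{h-1}$ independently from $\mu$, and draw $x_0$ independently from $\nu$.

A *barrier* is a list $B=(B_1,\dots,B_{h-1})$ of sets $\{y:\langle v,y\rangle>\tau_i\}$ or $\{y:\langle v,y\rangle\ge\tau_i\}$ with a common vector $v$. Its *mass* is $m(B)=\sum_i\nu(B_i)^K$. Lag $i$ is *light* for $B$ if $\nu(B_i)\le1/(2K)$. The quality of a design is
$$\beta_J=\inf_{B:\ m(B)\le J+1}Q\big(x_i\notin B_i\text{ for every light lag }i\big).$$

**Theorem 1.** *Let $s\le J<h-1$ and $\delta\in(0,1)$. For every design, all $f,\hat f\in\mathcal F$, every policy and every $t\ge h$,*
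$$\mathbb E\,|f(X_t)-\hat f(X_t)|\le4Ke^{-I(J)}+\delta+\sqrt\Gamma\,\|f-\hat f\|_{L^2(Q)},$$
*where*
$$\Gamma=\beta_J^{-1}(h/\delta)^{C}(eh/s)^{4s}(2/\gamma)^{CJ}.$$

The proof is in Part I of the Appendix. The sharp exponents come from the fact that $\beta_J^{-1}$ appears only to the first power.

## 3 Algorithms and Main Results

All our upper bounds use the following algorithm, with different designs.

> **Algorithm 1 (Avoid, Fit, Commit).** Input: a design and a sample size $n\ge4$.
>
> 1. Repeat $n$ times: draw $\mu$ from the design, play $\mu$ for $h-1$ rounds, and play a uniformly random arm once. Record the last window and reward.
> 2. Let $\hat f$ be the least-squares fit over a smallest $n^{-1/2}$-net $\mathcal F_0\subseteq\mathcal F$ in $L^2(Q)$.
> 3. Follow a policy that maximizes, to within $1$, the expected sum of $\hat f(X_t)$ over $(n+1)h\le t\le T$.

**Proposition 1.** *Let $\epsilon\in(0,1)$, $s\le J<h-1$ and $e^{-I(J)}\le\epsilon/(32K)$. For a suitable $n$, Algorithm 1 has $R_T\le\epsilon T$ whenever*
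$$\log T\ge\log\frac1{\beta_J}+\log\log\frac3{\beta_J}+C\Big(J\log\frac2\gamma+s\log\frac{eh}s+\log\frac{dh}\epsilon\Big).$$

### 3.1 High-Dimensional Regime

Let $L\ge s$ solve $I(L)=\log(1/\epsilon)$, so that $L\asymp s+\log(1/\epsilon)$. Put
$$\Lambda=L^{1/K}h^{1-1/K}.$$

**Theorem 2.** *Let $h\to\infty$ with $h\log^3h\le d\le h^{O(1)}$. The parameters $s$ and $\epsilon\le1/10$ may depend on $h$, subject to $L=o(h)$.*

*(a) Suppose $\epsilon\to0$. Then $\log T^*(\epsilon)=(1+o(1))\Lambda$. More precisely, for every fixed $\eta\in(0,1)$ and all large $h$,*
$$R_T^*>\epsilon T\quad\text{if }2h\le T\le e^{(1-\eta)\Lambda},\qquad\quad R_T^*\le\epsilon T\quad\text{if }T\ge e^{(1+\eta)\Lambda}.$$

*(b) Suppose $\epsilon$ is fixed. Then $\log T^*(\epsilon)=\Theta(s^{1/K}h^{1-1/K})$.*

*The lower bounds hold with $\nu$ uniform on $\{1\}\times\{\pm1\}^{d-1}$ and with every parameter except $u$ known. The upper bounds are attained by uniformly random exploration.*

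**Remark 2.** The hard distribution satisfies the context assumptions of [15]. It is bounded and has $\mathbb E\,xx^\top=\mathrm{Id}$. Its quadratic forms have the same law as those of a uniform sign vector, so the Hanson–Wright inequality holds with an absolute constant. For top-$s$ attention, each $w_t$ is nonnegative and $s$-sparse, with $\|w_t\|_1\le1$. △

**Remark 3.** If $\log(1/\epsilon)\gg s$, then $L\sim\log(1/\epsilon)$. Part (a) therefore gives the minimax regret itself:
$$R_T^*=T\exp\Big(-(1+o(1))\frac{(\log T)^K}{h^{K-1}}\Big)\qquad\text{for }\ s^{1/K}h^{1-1/K}\ll\log T\ll h .$$
Also, dense softmax attention has the exponent of top-$1$ attention. For $1\ll s\ll h$, it is thus much easier to learn than sparse top-$s$ attention. △

### 3.2 Low-Dimensional Regime

In low dimension the agent can guess where the blockers lie and avoid that region deliberately.

**Theorem 3.** *Fix $s$ and $\epsilon\le1/10$. There are $c,C>0$, depending only on $K,s,\epsilon$, with the following properties.*

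*(a) For every fixed $d$ and all large $h$,*
$$h^{\frac d{2K}-2}\le T^*(\epsilon)\le h^{\frac d{2K}+C}.$$

*(b) For $C\le d\le h^{1-1/K}$,*
$$c\,d\log\frac{2h^{1-1/K}}d\le\log T^*(\epsilon)\le C\,d\log h.$$

**Remark 4.** Part (b) gives $T^*(\epsilon)=h^{\Theta(d)}$ for $C\le d\le h^{1-1/K-\kappa}$, for any fixed $\kappa>0$. The number of arms has opposite effects in the two regimes. Increasing $K$ raises the exponent $1-1/K$ in Theorem 2 and lowers the coefficient $1/(2K)$ of $d$ in Theorem 3(a). △

## 4 Concluding Remarks

The guarantee of [15] relies on the pattern being fixed. One attention head raises the learning time to a stretched exponential in $h$ in high dimension, and to a polynomial whose degree grows with $d$ in low dimension.

Our upper bounds are statistical: Algorithm 1 uses $\nu$ and is not computationally efficient. We do not determine the regret when $\log T$ is of order $h$ or larger. Theorem 3(b) leaves a logarithmic gap for $d$ near $h^{1-1/K}$. The softmax lower bounds use large scores, and the case of bounded scores remains open.

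## References

1. M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
2. A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.
3. K. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Computing*, 1988.
4. K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
5. B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
6. Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.
7. D. Gale. Neighborly and cyclic polytopes. *Proc. Symposia in Pure Mathematics* 7, 1963.
8. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
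9. M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
10. M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Computer and System Sciences*, 1997.
11. J. Liu and H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
12. J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 1992.
13. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
14. C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.
15. Y. Qin, Y. Li, F. Pasqualetti, M. Fazel and S. Oymak. Stochastic contextual bandits with long horizon rewards. *AAAI*, 2023. arXiv:2302.00814.
16. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
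17. Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.
18. A. Vaswani et al. Attention is all you need. *NIPS*, 2017.
19. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

# Appendix

Part I proves the transfer inequality. Part II proves the regret bounds.

## Preliminary

We use the Berry–Esseen theorem, the bound $\Pr(\chi^2_h>5h)\le e^{-h}$, and the following standard facts.

**(F1)** Let $Z$ be a sum of independent indicators. Then $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. If $\mathbb EZ\ge J\ge s$, then $\Pr(Z\le s)\le e^{-I(J)}$.

**(F2)** Let $0<r\le1/2$. A class of $[-1,1]$-valued functions of pseudo-dimension $k\ge1$ contains an $r$-net of size at most $r^{-Ck}$ in $L^2$ of any probability measure [16, Theorem 2.6.7].

**(F3)** Suppose a class has $p$ real parameters and is computed by $k$ arithmetic operations, comparisons and exponentiations. Then its pseudo-dimension is $O(p^2k^2)$ ([10]; [1, Theorem 8.14]). In particular, $\mathcal F$ has pseudo-dimension at most $(dh)^C$.

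**(F4)** Take $n\ge2$ independent points from any distribution and a class of sets of VC dimension $k$. With probability at least $7/8$, every set in the class that misses the sample has measure $O(k\log n/n)$ [8].

**(F5)** A polytope of dimension at most $d$ with at most $n$ facets has a triangulation with $O_d(n^{\lfloor d/2\rfloor})$ simplices [3, 13].

**(F6)** Take $N\le n$ independent uniform vectors in $\{\pm n^{-1/2}\}^n$. With probability at least $1-2e^{-N}$, their Gram matrix is within $C\sqrt{N/n}$ of the identity in operator norm [19, Theorem 4.6.1].

# Part I: The Transfer Inequality

Fix $f,\hat f\in\mathcal F$ and the current context $x_0=q$. A window is then a list of *entries* at lags $1,\dots,h-1$, all in the support of $\nu$.

Under $f$, the entry $y$ at lag $i$ has score $z_i(y)=b_i+\langle u+Aq,y\rangle$. One entry *outranks* another if it has a larger score, or the same score and a smaller lag. The *$f$-leaders* of a window are its $s$ best entries. Hats denote the corresponding objects for $\hat f$.

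## A A Comparison of Three Windows

**Lemma A.1.** *Let $x,y,y'$ be windows. Suppose each entry of $y$ either equals the entry of $x$ at that lag or is outranked under $f$ by all the $f$-leaders of $x$. Suppose the same holds for $y'$ and $\hat f$.*

*A hybrid is a window obtained from $y$ or $y'$ by replacing at most $4s$ entries with entries, at the same lags, of the other two windows. Let $\Delta$ be the maximum of $|f-\hat f|$ over hybrids. Then for every $\delta\in(0,1)$,*
$$|f(x)-\hat f(x)|\le\delta+48h^7\Delta/\delta .$$

**Proof for top-$s$ attention.** With $q$ fixed, $f$ depends only on the $f$-leaders and their lags. Let $S$ be the set of lags of the $f$-leaders and $\hat f$-leaders of $x$, so that $|S|\le2s$.

Consider any window that agrees with $x$ on $S$. Outside $S$, an entry taken from $x$ or $y$ cannot be an $f$-leader of this window. An entry taken from $x$ or $y'$ cannot be an $\hat f$-leader.

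Let $y^{(1)}$ equal $x$ on $S$ and $y'$ elsewhere. Let $U$ be the set of lags outside $S$ that hold $f$-leaders of $y^{(1)}$, so that $|U|\le s$. The three hybrids we need are as follows.

| Window | On $S$ | On $U$ | Elsewhere |
|---|---|---|---|
| $y^{(1)}$ | $x$ | $y'$ | $y'$ |
| $y^{(2)}$ | $x$ | $y'$ | $y$ |
| $y^{(3)}$ | $x$ | $x$ | $y$ |

In each of the next four identities, the two windows differ only at lags where neither has a leader of the model concerned:
$$\hat f(x)=\hat f(y^{(1)}),\quad f(y^{(1)})=f(y^{(2)}),\quad \hat f(y^{(2)})=\hat f(y^{(3)}),\quad f(y^{(3)})=f(x).$$
Hence $|f(x)-\hat f(x)|\le3\Delta$.

**Proof for softmax attention.** Write $f=N/D$ as a weighted average of values in $[-1,1]$, where the constant in the softmax denominator carries the value $0$. Rescale the weights so that $D(x)=1$, and let $a_i(\cdot)$ be the rescaled weight at lag $i$. Do the same for $\hat f$.

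Each of $N,D,\hat N,\hat D$ is a constant plus a sum of functions of single entries. By hypothesis,
$$a_i(x_i),\ a_i(y_i),\ \hat a_i(x_i),\ \hat a_i(y_i')\le1 .$$
Let $y^V$ equal $x$ on $V$ and $y$ elsewhere. Then $D(y^V)\le h$. Put $R=24h^3/\delta$.

*Case 1: the set $W=\{i:\hat a_i(y_i)>R\}$ has at most two elements.* The function
$$P=N\hat D-\hat ND=(f-\hat f)D\hat D$$
is a sum of functions of at most two entries. Let $V$ range over subsets of the $k=h-1-|W|$ lags outside $W$. Then $P(y^{W\cup V})$ has the form $c_0+\sum_{i\in V}c_i+\sum_{\{i,j\}\subseteq V}c_{ij}$. Comparing coefficients gives
$$P(x)=\sum_{|V|=2}P(y^{W\cup V})-(k-2)\sum_{|V|=1}P(y^{W\cup V})+\frac{(k-1)(k-2)}2P(y^W).$$
Every window on the right is a hybrid with $D\le h$ and $\hat D\le hR$. The absolute values of the coefficients sum to at most $2h^2$. Therefore
$$|f(x)-\hat f(x)|=|P(x)|\le2h^4R\Delta=48h^7\Delta/\delta.$$
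By symmetry, the same bound holds if at most two lags have $a_i(y_i')>R$.

*Case 2: at least three lags have $\hat a_i(y_i)>R$, and at least three have $a_i(y'_i)>R$.* Choose $j$ with $a_j(y_j')>R$. Let $l$ maximize $\hat a_l(y_l)$ over $l\ne j$, and call the maximum $M$, so that $M>R$. Set
$$c=\langle y_j',\theta\rangle,\qquad \hat c=\langle y_l,\hat\theta\rangle,\qquad \zeta=2\Delta+4h/R.$$

For $V\ni j$ with $|V|\le2$, let $\tilde y^V$ be $y^V$ with $y_j'$ placed at lag $j$. Under $f$, this entry has weight more than $R$, and all other terms have total weight at most $h$. Thus $|f(\tilde y^V)-c|\le2h/R$.

Under $\hat f$, the windows $\tilde y^V$ and $y^V$ share an entry of weight more than $R$. They differ in a single entry, which has weight at most $1$ in both. Thus $|\hat f(\tilde y^V)-\hat f(y^V)|\le4/R$. Both windows are hybrids, so
$$|\hat f(y^V)-c|\le\zeta,\qquad|f(y^V)-c|\le\zeta .\tag{1}$$

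The function $\ell=N-cD$ is additive over lags. Hence
$$\ell(x)=\ell(y^{\{j\}})+\sum_{i\ne j}\big[\ell(y^{\{i,j\}})-\ell(y^{\{j\}})\big].$$
By (1), each value of $\ell$ on the right is at most $h\zeta$ in absolute value. So $|f(x)-c|=|\ell(x)|\le2h^2\zeta$. Exchanging the two models, and using $l$ in place of $j$, gives $|\hat f(x)-\hat c|\le2h^2\zeta$.

It remains to compare $c$ with $\hat c$. Let $\hat\ell=\hat N-c\hat D$. For $V\ni j$ we have $\hat D(y^V)\le hM$. Hence (1) gives
$$2hM\zeta\ge\big|\hat\ell(y^{\{j\}})-\hat\ell(y^{\{j,l\}})\big|=\big|M(\hat c-c)-\hat a_l(x_l)(\langle x_l,\hat\theta\rangle-c)\big|.$$
It follows that $|\hat c-c|\le2h\zeta+2/R\le3h\zeta$. Altogether,
$$|f(x)-\hat f(x)|\le6h^2\zeta=12h^2\Delta+\delta.\qquad\square$$

## B Proof of Theorem 1

Assume $\beta_J>0$. Call a window *selectable* if, for each $i\ge1$, its entry at lag $i$ is one of the $K$ contexts offered in round $t-i$. For fixed $q$, let
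$$Z(q)=\max_{x\text{ selectable}}\big(|f(x)-\hat f(x)|-\delta\big)_+ .$$
The $K$ candidates for $\xi_t$ are independent of the earlier offers. Under any policy, therefore,
$$\mathbb E|f(X_t)-\hat f(X_t)|\le\delta+K\int\mathbb EZ(q)\,d\nu(q).\tag{2}$$
We now fix $q$ and bound $\mathbb EZ(q)$.

**Step 1: barriers.** The function $\tau\mapsto\sum_i\nu(z_i\ge\tau)^K$ is left-continuous and decreases from $h-1$ to $0$. So some $\tau$ satisfies
$$\sum_i\nu(z_i>\tau)^K\le J\le\sum_i\nu(z_i\ge\tau)^K.$$
Start with the sets $\{z_i>\tau\}$. Replace them by $\{z_i\ge\tau\}$ for $i=1,2,\dots$ until the mass is at least $J$. Each replacement adds at most $1$.

The result is a barrier $B$ with $J\le m(B)\le J+1$. Every entry in $B$ outranks every entry outside $B$. Construct $\hat B$ from $\hat f$ in the same way. Let $H$ be the set of lags that fail to be light for $B$ or for $\hat B$. Then $|H|\le2(2K)^K(J+1)$.

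**Step 2: forced entries.** All contexts offered at lag $i$ lie in $B_i$ with probability $\nu(B_i)^K$, independently over $i$. By (F1), the following event $\mathcal G$ has probability at least $1-2e^{-I(J)}$: every selectable window has at least $s$ entries in $B$ and at least $s$ entries in $\hat B$. On $\mathcal G$, the $f$-leaders of a selectable window lie in $B$, and its $\hat f$-leaders lie in $\hat B$.

**Step 3: comparison with exploration.** Let $Q_0=\mathbb E_\mu\,\mu^{\otimes(h-1)}$. Draw $Y$ from $Q_0$ conditioned on avoiding $B$ at the light lags of $B$. Draw $Y'$ likewise for $\hat B$. Take $Y$, $Y'$ and the offers to be independent.

Given a selectable $x$, let $y$ equal $x$ on $H$ and $Y$ elsewhere. Let $y'$ equal $x$ on $H$ and $Y'$ elsewhere. On $\mathcal G$, these windows satisfy the hypotheses of Lemma A.1.

Every hybrid, for every selectable $x$, is described by the following choices:

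- a base, $Y$ or $Y'$;
- a set $V\supseteq H$ with $|V\setminus H|\le4s$, outside which the base is used;
- for each lag in $V$, one of the $K$ offers or, if the lag is outside $H$, the entry of the other base.

Put $k=|H|+4s\le CJ$. There are at most $2(eh/s)^{4s}(K+1)^k$ descriptions.

Fix a description, say with base $Y$. Given the measure $\mu$ underlying $Y'$, the entries of $Y'$ outside $H$ are independent. Since $\mu(\hat B_i)\le1/2$ at those lags, their laws satisfy $\mu(\,\cdot\mid\hat B_i^c)\le2K\nu$. Thus the entries on $V$ have joint law at most $(2K)^k\nu^{\otimes V}$, and they are independent of $Y$.

The law of $Y$ is at most $\beta_J^{-1}Q_0$, and $\nu\le\mu/\gamma$ always. So the described window has law at most
$$(2K)^k\beta_J^{-1}\,\mathbb E_\mu\big[\nu^{\otimes V}\otimes\mu^{\otimes V^c}\big]\le(2K/\gamma)^k\beta_J^{-1}Q_0 .$$

**Step 4: summation.** Bound $\Delta^2$ by the sum of $(f-\hat f)^2$ over all descriptions, and use $Z(q)\le2$ outside $\mathcal G$. Lemma A.1 and Jensen's inequality give
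$$\mathbb EZ(q)\le4e^{-I(J)}+\frac{48h^7}\delta\left[\frac2{\beta_J}\Big(\frac{eh}s\Big)^{4s}\Big(\frac{2K(K+1)}\gamma\Big)^k\int(f-\hat f)^2\,dQ_0\right]^{1/2}.$$
Substitute this into (2). Apply Jensen's inequality once more, using $Q=\nu\otimes Q_0$. □

# Part II: Regret Bounds

## C Proof of Proposition 1

**Step 1: estimation.** This is the usual exponential-moment analysis of least squares. The recorded pairs $(X,r)$ are i.i.d., with $X\sim Q$. For $g\in\mathcal F_0$, let
$$\ell_g=(r-g(X))^2-(r-f(X))^2.$$
Integrating out the Gaussian noise and using $|g-f|\le2$,
$$\mathbb Ee^{-\ell_g/4}=\mathbb Ee^{-(g(X)-f(X))^2/8}\le e^{-\|g-f\|^2_{L^2(Q)}/16}.$$
Write $\sum\ell_g$ for the sum over the sample. By Jensen's inequality,
$$\mathbb E\max_{g\in\mathcal F_0}\Big[\frac n{16}\|g-f\|_{L^2(Q)}^2-\frac14\sum\ell_g\Big]\le\log|\mathcal F_0|.$$
Comparison with the net point nearest to $f$ gives $\mathbb E\sum\ell_{\hat f}\le1$. With (F2) and (F3),
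$$\mathbb E\|\hat f-f\|^2_{L^2(Q)}\le\frac{4+16\log|\mathcal F_0|}n\le(dh)^C\frac{\log n}n.$$

Take $\delta=\epsilon/16$ in Theorem 1. Put $M=256\,\Gamma(dh)^C/\epsilon^2$ and $n=\lceil2M\log M\rceil$. Then the bound in Theorem 1 has expectation at most $\epsilon/8+\epsilon/16+\epsilon/16=\epsilon/4$.

**Step 2: regret.** The windows at times $t\ge(n+1)h$ contain only contexts offered after exploration. Their law under any benchmark policy can be reproduced by a randomized policy that sees only these contexts. Such a policy simulates the first $nh$ rounds and all rewards.

Condition on the exploration data. Apply Theorem 1 to this policy and to the policy chosen by Algorithm 1. This gives
$$R_T\le2(n+1)h+1+2T\cdot\epsilon/4.$$
The right side is at most $\epsilon T$ once $T\ge10nh/\epsilon$. Taking logarithms and substituting $\Gamma$ proves the proposition. □

## D A Family of Hard Instances

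Let $\nu$ have finite support, with first coordinate always equal to $1$. Set $\theta=-e_1$, $A=0$, $b=0$ and $\alpha_j=1/s$. Call $y$ a *blocker* if $\langle u,y\rangle>0$, and let $p_u$ be the $\nu$-probability of a blocker. The top-$s$ mean reward is
$$f_u(x)=-\frac1s\min\{s,\ \text{number of blockers in }x\}.$$
Define
$$G(u)=\mathbb E\big(1-\mathrm{Bin}(h,p_u^K)/s\big)_+ .$$

**Lemma D.1.** *Let $u$ be random and independent of the contexts. Suppose that almost surely $\langle u,\cdot\rangle$ does not vanish on the support of $\nu$, and that $\mathbb EG(u)\ge4\epsilon$. Suppose also that, whenever arms are chosen independently of $u$, each window has fewer than $s$ blockers with probability at most $\pi_0$. Then $R_T^*>\epsilon T$ for $2h\le T<\epsilon/\pi_0$.*

**Proof.** Fix an agent. Run it once with mean reward $f_u$ and once with mean reward identically $-1$. Use the same contexts, noise and internal randomness in both runs.

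The second run is independent of $u$. The two runs agree until a window has fewer than $s$ blockers, which occurs with probability at most $T\pi_0$. Since $f_u\le0$, the agent's expected total reward is at most $-T+T^2\pi_0$.

The policy that avoids a blocker whenever possible earns at least $-T+(T-h)G(u)$. Hence the regret averaged over $u$ is at least $2\epsilon T-T^2\pi_0>\epsilon T$.

For softmax, replace $u$ by $\lambda u$ and let $\lambda\to\infty$. The mean reward converges to $f_u$ with $s=1$, uniformly over the finitely many windows. Since the noise is Gaussian, the law of the $T$-round interaction converges in total variation. The regret therefore converges, and the same lower bound holds. □

## E Proof of Theorem 2

**Step 1: upper bounds.** Use the design $\mu=\nu$, for which $\gamma=1$. Consider a barrier of mass at most $J+1$. Put $p_i=\nu(B_i)$ and $\rho=((J+1)/h)^{1/K}$. Hölder's inequality gives $\sum p_i\le h\rho$ and $\sum p_i^2\le h\rho^2$. Since $-\log(1-p)\le p+p^2$ for $p\le1/2$,
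$$\log(1/\beta_J)\le h\rho(1+\rho).$$

For (a), take $J=(1+\eta/2)L$. Since $s\le L$ and $L\to\infty$,
$$I(J)-I(L)\ge\big(\eta/2-\log(1+\eta/2)\big)L\to\infty .$$
So Proposition 1 applies, and $\log(1/\beta_J)\le(1+\eta/2+o(1))\Lambda$. Its remaining terms are $O(L\log(eh/L)+\log h)=o(\Lambda)$.

For (b), take $J$ to be a large constant multiple of $s$.

**Step 2: the prior.** Let $\nu$ be uniform on $\{1\}\times\{\pm1\}^{d-1}$. Put $\lambda=(1-\eta)^3L$ in case (a) and $\lambda=s/3$ in case (b). Let $\bar\Phi$ be the standard normal upper tail. Define $p$ and $\tau$ by
$$p=(\lambda/h)^{1/K}=\bar\Phi(\tau).$$
Then $p\to0$, $p\ge(3h)^{-1/2}$ for large $h$, $\tau=O(\sqrt{\log h})$ and $s=o(hp)$. Take
$$u=\big(-\tau,\ g/\sqrt{d-1}\big),\qquad g\sim N(0,\mathrm{Id}_{d-1}).$$

With probability $1-o(1)$, we have $\|g\|_2^2=(d-1)(1+O(d^{-1/4}))$ and $\|g\|_3^3=O(d)$. On this event, Berry–Esseen gives
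$$p_u=\bar\Phi\big(\tau\sqrt{d-1}/\|g\|_2\big)+O(d^{-1/2})=(1+o(1))p.\tag{3}$$

**Step 3: the informed gain.** Work on the event where (3) holds. In case (b), Jensen's inequality gives $G(u)\ge1/2$ for large $h$.

In case (a), put $\lambda'=(1-\eta)L$, so that $hp_u^K\le(1-\eta)\lambda'$ for large $h$. If $\lambda'\le s$, Jensen's inequality gives $G(u)\ge\eta$. If $\lambda'>s$, then monotonicity, Stirling's formula and $L=o(h)$ give
$$G(u)\ge\frac1s\Pr\big(\mathrm{Bin}(h,\lambda'/h)=s-1\big)\ge e^{-I(\lambda')-o(L)}.$$
In this subcase,
$$I(L)-I(\lambda')\ge\big(\eta+(1-\eta)\log(1-\eta)\big)L,$$
and the coefficient of $L$ is positive. Thus $G(u)/\epsilon\to\infty$ in both subcases.

In all cases, $\mathbb EG(u)\ge4\epsilon$ for large $h$.

**Step 4: the uninformed agent.** A window is selected from a pool of between $h$ and $Kh$ independent contexts. Apply (F6) to their last $d-1$ coordinates. With probability at least $1-2e^{-h}$, every possible window has a normalized Gram matrix within
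$$\varrho=C\sqrt{h/d}=O(\log^{-3/2}h)$$
of the identity.

Condition on such a window, chosen independently of $g$. Its vector of scores has the law of
$$-\tau\mathbf 1+\sqrt{1-\varrho}\,Z+Z'.$$
Here $Z$ is standard normal, and $Z'$ is an independent centered Gaussian vector with covariance at most $2\varrho\,\mathrm{Id}$.

With probability at least $1-e^{-h}$, we have $\|Z'\|_2^2\le10\varrho h$. Then all but $O(h\log^{-1/6}h)$ coordinates satisfy $|Z_i'|\le\log^{-2/3}h$. Given $Z'$, these coordinates are blockers independently, each with probability at least
$$\bar\Phi\Big(\frac{\tau+\log^{-2/3}h}{\sqrt{1-\varrho}}\Big)=\bar\Phi\big(\tau+o(1/\tau)\big)=(1-o(1))p.$$
By (F1) and $s=o(hp)$, we may take
$$\pi_0=3e^{-h}+e^{-(1-o(1))hp}=e^{-(1-o(1))hp}.$$

Since $\log(1/\epsilon)\le L=o(hp)$, Lemma D.1 gives $R_T^*>\epsilon T$ for $2h\le T\le e^{(1-o(1))hp}$. In case (a), $hp=(1-\eta)^{3/K}\Lambda$ and $\eta$ is arbitrary. In case (b), $hp=(s/3)^{1/K}h^{1-1/K}$. □

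## F Proof of Theorem 3

Constants in this section may also depend on $s$ and $\epsilon$.

### F.1 Lower Bounds

**Step 1: the instance.** Let $k\ge1$ satisfy $2k+1\le d$. Put $n=\lceil k(2h)^{1/K}\rceil$ and $\rho=n/h$. Assume that $\rho$ is below a sufficiently small constant.

Draw a *type* $\psi$ uniformly from $\{2\pi j/n:0\le j<n\}$. The context is
$$(1,\cos\psi,\sin\psi,\dots,\cos k\psi,\sin k\psi),$$
padded to dimension $d$ with independent signs.

For the prior, draw $k$ independent uniform types $\psi_1,\dots,\psi_k$. The function
$$a-\prod_{j=1}^k\big(1-\cos(\psi-\psi_j)\big)$$
is a trigonometric polynomial of degree $k$, so it is a linear function $\langle u,\cdot\rangle$ of the context. For small $a>0$, it is positive at the drawn types and negative at all others. Hence $hp_u^K\le1/2$ and $G(u)\ge1/2\ge4\epsilon$.

**Step 2: few types can be kept out.** Call a type *rare* if it occurs fewer than $s$ times in the window. Put
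$$\phi=\big((24+2s)\rho\log(1/\rho)\big)^{1/(K-1)},\qquad m=\lceil\phi n\rceil .$$
Then $\rho\le\rho^{1/(K-1)}\le\phi<1$. Also $\rho^{1/(K-1)}\ge h^{-1/K}$, so $m\ge k$.

Fix a set of $m$ types. Count the lags at which every available context has its type in this set. This is a sum of independent indicators with mean at least
$$h(m/n)^K\ge m\phi^{K-1}/\rho=(24+2s)\,m\log(1/\rho).$$
If all $m$ types are rare, the count is below $sm$. By (F1), this has probability at most $\rho^{3m}$.

There are at most $(e/\phi)^m\le\rho^{-2m}$ sets of $m$ types. So with probability at least $1-\rho^k$, fewer than $\phi n$ types are rare, however the arms are chosen.

If a window has fewer than $s$ blockers, then all of $\psi_1,\dots,\psi_k$ are rare. We may therefore take $\pi_0=2\phi^k\ge\phi^k+\rho^k$. Lemma D.1 gives
$$T^*(\epsilon)\ge\tfrac\epsilon2\phi^{-k}\qquad\text{whenever the right side exceeds }2h.\tag{4}$$

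**Step 3: choice of $k$.** The lower bound in (a) is trivial for $d\le4K$. Otherwise take $k=\lfloor(d-1)/2\rfloor$. Then $\phi=h^{-1/K+o(1)}$, and (4) gives $T^*(\epsilon)\ge h^{k/K-o(1)}$. This proves the claim.

For (b), take $k=\min\{\lfloor(d-1)/2\rfloor,\lfloor c_0h^{1-1/K}\rfloor\}$ with $c_0$ small. Then
$$k\ge cd,\qquad\phi\le\rho^{1/(2K)},\qquad\rho^{-2}\ge2h^{1-1/K}/d.$$
Hence $k\log(1/\phi)\ge c\,d\log(2h^{1-1/K}/d)$. This exceeds $2\log(4h/\epsilon)$ when $C\le d\le h^{1-1/K}$, so (4) proves the claim.

### F.2 Upper Bounds

Fix a constant $J\ge s$ with $e^{-I(J)}\le\epsilon/(32K)$. Each design below plays a uniform arm with probability $1/h$ and otherwise follows a stated rule. Thus $\gamma=1/h$, and Proposition 1 gives
$$\log T^*(\epsilon)\le\log(1/\beta)+\log\log(3/\beta)+C\log(dh)\tag{5}$$
for any lower bound $\beta$ on $\beta_J$ that holds for every $\nu$.

At light lags we have $\mu(B_i)\le1/2$. Therefore
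$$Q(x_i\notin B_i\text{ for every light }i)\ge\mathbb E_\mu\exp\Big(-2\sum_i\mu(B_i)\Big).\tag{6}$$

**Proof of (b).** The sets $\{(y,y'):\langle v,y-y'\rangle\le0\}$ have VC dimension at most $d$. By (F2), there is a family of at most $h^{Cd}$ vectors $v'$ with the following property. For every $v$, the set for some $v'$ differs from the set for $v$ in $\nu\otimes\nu$-measure at most $1/h$.

The design draws $v'$ uniformly from this family. Its rule picks an arm minimizing $\langle v',\cdot\rangle$.

Let $B$ be a barrier with vector $v$, and suppose the matching $v'$ is drawn. Except with probability $K^2/h$, the rule picks an arm that also minimizes $\langle v,\cdot\rangle$. Such an arm lies in $B_i$ only if all $K$ arms do. Hence
$$\mu(B_i)\le\nu(B_i)^K+(K^2+1)/h.$$
By (6), $\beta_J\ge c\,h^{-Cd}$. Now apply (5). □

For (a) we need a more economical guess. The next lemma is a version of Clarkson's sampling argument [3]. Here "halfspace" includes $\emptyset$ and $\mathbb R^d$.

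**Lemma F.1.** *Let $\sigma$ be a measure on $\mathbb R^d$ of total mass at most $1$, and let $n\ge2$. There is a random set $E$ with $\sigma(E)\le C_d\log n/n$ always, such that every open or closed halfspace $F$ with $\sigma(F)\le1/(2n)$ satisfies*
$$\Pr(F\subseteq E)\ge n^{-\lfloor d/2\rfloor}/C_d .$$

**Proof.** Put the missing mass on a dummy point that lies in no halfspace. Draw $n$ points and discard the dummies. Let $\mathcal C$ be the cone of affine functions that are nonpositive on the remaining sample.

Identify affine functions with their coefficient vectors in $\mathbb R^{d+1}$. Then $\mathcal C$ meets the boundary of $[-1,1]^{d+1}$ in at most $2(d+1)$ polytopes. Each has dimension at most $d$ and at most $n+2d$ facets. By (F5), they can be divided into $O_d(n^{\lfloor d/2\rfloor})$ simplices.

Choose one simplex uniformly. Let $E$ be the union of the sets $\{\ell>0\}$ over its at most $d+1$ vertices $\ell$. If $E$ violates the stated measure bound, replace it by $\emptyset$.

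Given $F$, enlarge it to a set $\{\ell_0>0\}$ of measure at most $1/n$, with $\ell_0\neq0$. With probability at least $(1-1/n)^n\ge1/4$, we have $\ell_0\in\mathcal C$. By (F4), with probability at least $7/8$, every $\ell\in\mathcal C$ has $\sigma(\ell>0)=O_d(\log n/n)$, and then no replacement occurs.

Both events hold with probability at least $1/8$. In that case some simplex contains a positive multiple of $\ell_0$. If this simplex is chosen, then $\ell_0$ is a nonnegative combination of its vertices, and so $F\subseteq E$. □

**Proof of (a).** Choose $n=n(d)$ so large that $\kappa=C_d\log n/n$ satisfies
$$\kappa<1,\qquad n^{-\lfloor d/2\rfloor}/C_d\ge\kappa^{\lfloor d/2\rfloor+1}.$$
Let $r$ be the least integer with $\kappa^{rK}\le1/h$.

Set $E_0=\mathbb R^d$. Given $E_j$, apply Lemma F.1 to $\sigma=\kappa^{-j}\nu|_{E_j}$, and intersect the resulting set with $E_j$ to obtain $E_{j+1}$. By induction, $\nu(E_j)\le\kappa^j$.

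The rule picks an arm that lies in the fewest of the nested sets $E_0,\dots,E_r$. This arm lies in $E_j$ only if all arms do, which has probability at most $\kappa^{jK}$.

Fix a barrier $B$ of mass at most $J+1$. Its halfspaces are nested. Let $F_j$ be the largest of them with measure at most $\kappa^j/(2n)$, or $\emptyset$ if there is none. The sets $F_j$ decrease with $j$. Applying the lemma at each level shows that the event
$$F_j\subseteq E_{j+1}\quad\text{for all }0\le j<r$$
has probability at least $\kappa^{r(\lfloor d/2\rfloor+1)}\ge c_d\,h^{-(d/2+1)/K}$.

Suppose this event holds, and fix a lag $i$. Let $j$ be the least index below $r$ with $\nu(B_i)>\kappa^j/(2n)$, or let $j=r$ if there is none. Then $B_i\subseteq E_j$. Including the uniformly random arm,
$$\mu(B_i)\le\kappa^{jK}+1/h\le\big(2n\,\nu(B_i)\big)^K+2/h .$$
Thus $\sum_i\mu(B_i)\le(2n)^K(J+1)+2$, which does not depend on $h$.

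By (6), $\beta_J\ge c_d'\,h^{-d/(2K)-1/K}$. For $h$ large in terms of $d$, inequality (5) gives $T^*(\epsilon)\le h^{d/(2K)+C}$, with $C$ independent of $d$. □
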